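# On the Asymptotically Exact Number of Data Passes for Well-Conditioned Finite-Sum Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many passes over the data are needed to minimize a well-conditioned average of $N$ smooth functions in dimension at least two. The terms may be nonconvex; their gradients are $L$-Lipschitz and bounded at the starting point. The average is $\mu$-strongly convex, or satisfies a secant inequality, with $2\le L/\mu\le N^{1/2-\eta}$ for a fixed $\eta>0$. Put $R=N\mu^2/L^2$. For fixed $p>0$ with $2p$ not an integer, the best randomized first-order algorithm needs $\lfloor 2p\rfloor+o(1)$ passes, in the worst case and as $N\to\infty$, to reduce the distance to the solution by the factor $R^{-p}$. With exactly $k$ passes, the optimal exponent is $k(k+2)/(2k+2)$. Both facts follow from a formula for the optimal error at every budget between half a pass and any fixed number of passes, which is sharp up to logarithmic factors. The upper bound is attained by a method that restores the full sample inexactly. For a fixed condition number and Lipschitz Hessians, we also find the number of passes needed by second-order methods.

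**Keywords:** finite-sum minimization; inexact restoration; variance reduction; lower bounds

**MSC:** 65K05; 90C15; 90C60

## 1. Introduction

Training a model on a data set of size $N$ commonly leads to the problem

$$\min_{x\in\mathbb R^n} f_N(x)=\frac1N\sum_{i=1}^N\phi_i(x). \tag{1}$$

The cost of an algorithm for (1) is measured in passes, one pass being $N$ evaluations of single terms $\phi_i$ and their gradients. When $N$ is large, only a few passes may be affordable.

The inexact restoration approach [1,2] regards the sample size $M$ as a variable subject to the constraint $M=N$, whose violation can be measured by

$$h(M)=\frac{N-M}{N}.$$

The stochastic trust-region method SIRTR [3] alternates between reducing $h$ and improving optimality. Bellavia, Morini and Rebegoldi [4] analyzed its convergence with probability one under probabilistic accuracy requirements. Their experiments suggest that these requirements make the sample grow faster than is useful. This leads to a question that does not depend on the particular method: *to reach a given accuracy, how many times must the full sample be restored, and how exactly?*

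The complexity theory of finite sums gives the order of magnitude of the answer. Variance-reduced methods converge linearly on strongly convex problems [5–7], and lower bounds were proved in [8,9]. The closest result is due to Hannah et al. [10]. For convex terms and a condition number $\kappa\ll N$, they obtained accuracy $\epsilon$ in $O(1+\ln(1/\epsilon)/\ln(N/\kappa))$ passes, with a lower bound of the same order for a restricted class of methods. Peng et al. [11] recently treated randomized algorithms for individually smooth nonconvex terms, also under the Polyak–Łojasiewicz condition. The methods in [12,13] reach the statistical accuracy of the data within one pass.

These results leave a constant factor in the cost undetermined. Since the error decays exponentially with the number of passes, they do not identify the power of $N$ that can be achieved in one, two or three passes.

In this paper, we identify that power for well-conditioned problems. Under Assumption 1 below, let $n\ge2$ and $\kappa\ge2$, and suppose that $R=N/\kappa^2$ is large. For an integer $k\ge1$ and $|u|\le1/2$, we prove that the optimal squared distance to the solution after $k+u$ passes is $R^{-k}\omega_k(u)$, where

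$$\omega_k(u)=\begin{cases}|u|^k, & u\le-\bar u,\\ \bar u^{\,k}, & |u|\le \bar u,\\ 1/(uR), & u\ge\bar u,\end{cases}\qquad \bar u=R^{-1/(k+1)}. \tag{2}$$

This holds up to constants and powers of $\ln N$ that depend only on $k$. Formula (2) has three consequences.

- The number of passes is asymptotically an integer. The exponent of the error is constant between consecutive integers and improves only in short windows around them.
- For fixed $\kappa$, the optimal errors after exactly one, two and three passes are $N^{-3/4}$, $N^{-4/3}$ and $N^{-15/8}$, up to logarithms.
- Just before an integer number of passes, the optimal squared error is $(h/R)^k$, where $h=|u|$ is the infeasibility left by the last pass.

The method that attains (2) uses the gradient table of SAGA [7]. Incomplete refreshes of a reference gradient appear in [13,14]. Here, a group of terms is deferred to the end of each pass and omitted from the last one, and the refresh evaluations also serve as samples. The lower bound applies to all randomized algorithms. It uses Gaussian conditioning under adaptive observations, a standard tool in information-based complexity [15], together with counts of the evaluations made near the solution.

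The paper is organized as follows. Section 2 presents the problem class and the method. Section 3 proves the upper and lower bounds. Section 4 illustrates them, and Section 5 lists their limitations.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_\infty$ for the maximum norm, and $y^{(1)},y^{(2)}$ for the coordinates of $y\in\mathbb R^2$. We set $t^+=\max\{t,0\}$, $\ell=\ln N$ and $\Lambda=\ln R$. The relation $a\lesssim b$ means $a\le Cb$, with $C$ depending only on $k$. "Large" means larger than a constant depending only on $k$.

## 2. The IRAG Method

We consider the following problems.

**Assumption 1.** *There are constants $L,\mu,D>0$, a starting point $x_0$ and a point $x^*$ such that:*

*(i) each $\phi_i$ has an $L$-Lipschitz gradient;*

*(ii) $\nabla f_N(x)^T(x-x^*)\ge\mu\|x-x^*\|^2$ for all $x$;*

*(iii) $\|x_0-x^*\|\le D$ and $\|\nabla\phi_i(x_0)\|\le LD$ for all $i$.*

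Condition (ii) holds if $f_N$ is $\mu$-strongly convex, and it implies $\nabla f_N(x^*)=0$. We put $\kappa=L/\mu$ and $R=N/\kappa^2$. By translation and scaling, we assume throughout that $x_0=0$, $\mu=D=1$ and $L=\kappa$.

Algorithm 1, called inexact restoration with aggregated gradients (IRAG), stores a vector $g_i$ for every term.

> **Algorithm 1 (IRAG)**
>
> Given integers $k\ge1$, $M\in[N/4,N]$ and $J\in[1,M]$, let $B=\{1,\dots,M\}$ and $S=\{M+1,\dots,N\}$. Fix $b_0,\dots,b_{J-1}\in\{\lfloor M/J\rfloor,\lceil M/J\rceil\}$ with sum $M$.
>
> **0.** Set $x=0$ and $g_i=0$ for all $i$. Run Phase($\emptyset$).
>
> For $j=1,\dots,k$:
>
> **1. Inexact restoration.** Run Phase($B$).
>
> **2. Optimization.** Run Phase($\emptyset$).
>
> **3. Deferred terms.** If $j<k$, set $g_i=\nabla\phi_i(x)$ for all $i\in S$.
>
> Return $\hat x=x$.
>
> **Phase($U$).** For $t=0,\dots,J-1$:
>
> (a) For each nonempty $A\in\{U,B\setminus U,S\}$, draw independently a uniformly random subset $I_A\subseteq A$. Its size is $b_t$ for $A=U$ and one otherwise.
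>
> (b) Summing over these sets $A$, compute
> $$G=\frac1N\sum_{i=1}^Ng_i+\sum_A\frac{|A|}{N|I_A|}\sum_{i\in I_A}\big(\nabla\phi_i(x)-g_i\big).$$
>
> (c) If $U\ne\emptyset$, set $g_i=\nabla\phi_i(x)$ for $i\in I_U$ and remove $I_U$ from $U$.
>
> (d) Replace $x$ by $x-\alpha_tG$, where $\alpha_t=2/(t+6\kappa^2)$.

The steps play the following roles.

- Step 1 refreshes the $M$ gradients in $B$ while the iterate keeps improving. It stops at infeasibility $h=h(M)$.
- Step 2 improves the iterate without changing the table.
- Step 3 refreshes the remaining terms at the improved point. Their stored gradients are then accurate enough to be left unchanged in the last round.

Each of the $2k+1$ phases makes at most $2J$ evaluations that are not stored. Hence, the total number of evaluations is at most

$$(k-h)N+(4k+2)J. \tag{3}$$

## 3. Complexity Analysis

An *algorithm with budget $T$* makes at most $T$ queries $(i_t,y_t)$, receives $\phi_{i_t}(y_t)$ and $\nabla\phi_{i_t}(y_t)$, and returns a point $\hat x$. The queries and the output are arbitrary measurable functions of the earlier answers and of a random seed. The algorithm may know $N$, $n$ and $\kappa$.

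An algorithm *has accuracy $\epsilon$* if $\mathbb P(\|\hat x-x^*\|\le\epsilon)\ge1/2$ for every problem satisfying Assumption 1. We denote by $\mathcal E(T)$ the infimum of the accuracies attainable with budget $T$, and by $Q(\epsilon)$ the smallest budget that allows accuracy $\epsilon$.

### 3.1. Preliminary Results

We begin with one phase of Algorithm 1. Define

$$\lambda=\frac{6\kappa^2}{J},\qquad V(A)=\frac1{N\kappa^2}\sum_{i\in A}\|g_i-\nabla\phi_i(x^*)\|^2 .$$

**Lemma 1.** *Let Assumption 1 hold, with $R\ge3$ and $6\lambda\Lambda\le1$. Suppose that a phase starts with*

$$\mathbb E\|x-x^*\|^2\le e,\qquad \mathbb EV(B)\le a,\qquad \mathbb EV(S)\le hs.$$

*(i) After Phase($\emptyset$), we have $\mathbb E\|x-x^*\|^2\le\lambda^2e+2\lambda(a+h^2s)$.*

*(ii) After Phase($B$), both $\mathbb E\|x-x^*\|^2$ and $\mathbb EV(B)$ are at most*

$$8\lambda e+256\Lambda a/R+6\lambda\Lambda h^2s.$$

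**Proof.** Let $x_t$ be the iterates of the phase, and put $d_t=\mathbb E\|x_t-x^*\|^2$ and $\tau=6\kappa^2$. Conditionally on the past, $G$ has mean $\nabla f_N(x_t)$. The term associated with $A$ has variance at most

$$\frac{|A|}{N^2|I_A|}\sum_{i\in A}\|\nabla\phi_i(x_t)-g_i\|^2\le2\kappa^2\Big(\frac{|A|^2}{N^2}\|x_t-x^*\|^2+\frac{|A|}{N|I_A|}V(A)\Big).$$

Since $N/(8J)\le b_t\le2N/J$, the variance of $G$ is at most $2\kappa^2(\|x_t-x^*\|^2+w_t)$, where

$$w_t=\frac{8J}{N}V(U)+V(B\setminus U)+hV(S).$$

Assumption 1 and $3\kappa^2\alpha_t\le1$ give

$$d_{t+1}\le(1-2\alpha_t+3\kappa^2\alpha_t^2)d_t+2\kappa^2\alpha_t^2\mathbb Ew_t\le(1-\alpha_t)d_t+2\kappa^2\alpha_t^2\mathbb Ew_t .$$

If $\mathbb Ew_t\le w$ for all $t<J$, it follows that

$$d_t\le\bar d_t:=\frac{\tau^2e}{(t+\tau)^2}+\frac{8\kappa^2w}{t+\tau},\qquad 0\le t\le J. \tag{4}$$

Indeed, with $z=t+\tau$, the induction step reduces to $(z-2)(z+1)^2\le z^3$ and $(z-1)(z+1)\le z^2$. Taking $w=a+h^2s$ and $t=J$ proves (i).

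For (ii), the vectors $g_i$ with $i\in U$ have not yet changed, so $\mathbb EV(U)\le a$. The other vectors indexed by $B$ were computed at the points $x_t$. Therefore,

$$\mathbb EV(B\setminus U)\le a':=\frac2J\sum_{t<J}d_t$$

throughout the phase and at its end. Thus, (4) holds with $w=8Ja/N+a'+h^2s$.

The number $a''=\frac2J\sum_{t<J}\bar d_t$ is finite and bounds both $a'$ and $d_J$. Moreover,

$$\sum_{t<J}\frac{\tau^2}{(t+\tau)^2}\le2\tau,\qquad \sum_{t<J}\frac1{t+\tau}\le\frac16+\ln\Big(1+\frac R6\Big)\le\Lambda .$$

Consequently,

$$a''\le4\lambda e+\tfrac83\lambda\Lambda w\le4\lambda e+128\Lambda a/R+\tfrac12a''+\tfrac83\lambda\Lambda h^2s,$$

which proves (ii). □

We now construct the random problems used for the lower bounds. We assume that $\kappa\ge2$ and that $R$ is large. It suffices to consider $n=2$, since a known quadratic can be used in any further coordinates.

Fix an even $C^\infty$ function $\psi$, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\psi(t)+\psi(t-1)=1$ for $t\in[0,1]$. The integer translates of $\Psi(y)=\psi(y^{(1)})\psi(y^{(2)})$ sum to one. For a scale $r\in(0,1]$ and a coefficient vector $\gamma=(\gamma'_z,\gamma''_z)_z$, with $\gamma'_z\in\mathbb R$ and $\gamma''_z\in\mathbb R^2$, let

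$$F_r[\gamma](y)=r^2\sum_{z\in\mathbb Z^2,\ |rz|_\infty\le3}\Psi(y/r-z)\Big(\gamma_z'+(y/r-z)^T\gamma_z''\Big). \tag{5}$$

At most four summands are nonzero at any point. Hence, the gradient and the Hessian of $F_r[\gamma]$ are bounded by a constant times $|\gamma|_\infty$.

For $|x|_\infty\le1$, define the cutoff

$$\chi_{x,r}(y)=\sum_{|z-x/r|_\infty\le2}\Psi(y/r-z).$$

It equals one for $|y-x|_\infty\le r$ and zero for $|y-x|_\infty\ge3r$. It is a product of two one-dimensional cutoffs, each of which decreases away from the corresponding coordinate of $x$. Thus,

$$0\le\chi_{x,r}\le1,\qquad (y^{(1)}-x^{(1)})\,\partial_1\chi_{x,r}(y)\le0 . \tag{6}$$

If $P$ is affine, we can choose $\gamma'_z=P(rz)/r^2$ and $\gamma_z''=\nabla P/r$ for the indices $z$ occurring in $\chi_{x,r}$, and zero otherwise. This shows that

$$P\chi_{x,r}=F_r[\gamma]\quad\text{with}\quad\|\gamma\|^2\lesssim\frac{P(x)^2}{r^4}+\frac{\|\nabla P\|^2}{r^2}. \tag{7}$$

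Let $\mathcal R\subset[N^{-k},1]$ be a set of at most $2k+2$ scales. Let the vectors $\gamma_{i,r}$, for $0\le i\le N$ and $r\in\mathcal R$, have independent standard Gaussian entries. We set

$$\phi_i(y)=\tfrac34\|y\|^2+\sigma\sum_{r\in\mathcal R}\big(F_r[\gamma_{0,r}](y)+\kappa F_r[\gamma_{i,r}](y)\big),\qquad\sigma=\frac{c_0}{\sqrt\ell}. \tag{8}$$

The coefficients $\gamma_{0,r}$ are shared by all terms.

**Lemma 2.** *For a suitable $c_0>0$ depending only on $k$, there is an event $\mathcal G$ of probability at least $9/10$ on which Assumption 1 holds, $I\preceq\nabla^2f_N\preceq2I$, and $\|x^*\|\le1/4$.*

**Proof.** Put $\gamma_{N+1,r}=N^{-1/2}\sum_{i=1}^N\gamma_{i,r}$. The vectors $\gamma_{i,r}$ with $0\le i\le N+1$ have $\lesssim N^{2k+1}$ entries in total, each of them standard Gaussian. By a union bound, all entries have modulus $\lesssim\sqrt\ell$ on an event $\mathcal G$ of probability at least $9/10$.

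Choose $c_0$ so that, on $\mathcal G$, every function $\sigma\sum_rF_r[\gamma_{i,r}]$ with $0\le i\le N+1$ has gradient and Hessian of norm at most $1/8$. Then

$$\|\nabla^2\phi_i\|\le\tfrac32+\tfrac{1+\kappa}8\le\kappa,\qquad\|\nabla\phi_i(0)\|\le\kappa .$$

Both $\|\nabla^2f_N-\frac32I\|$ and $\|\nabla f_N(0)\|$ are at most $(1+R^{-1/2})/8\le1/4$. The claims follow. □

Fix an algorithm and run it on (8). We may assume that it makes exactly $T$ queries, and we write $y_{T+1}=\hat x$. Let $\mathcal F_t$ be generated by the seed and the first $t$ answers. Call a change of the Gaussian coefficients *invisible at time $t$* if it does not alter the answers to the first $t$ queries. Such changes form a linear subspace.

Each query is determined by the past, and its answer is affine in the coefficients. By induction on $t$, the conditional law of the coefficients given $\mathcal F_t$ is Gaussian, and its covariance is the orthogonal projector onto that subspace. Therefore, every $\mathcal F_t$-measurable linear functional $\Phi$ of the coefficients satisfies

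$$\operatorname{Var}(\Phi\mid\mathcal F_t)\ge\frac{\Phi(\zeta)^2}{\|\zeta\|^2}\qquad\text{for every invisible change }\zeta\ne0 . \tag{9}$$

We use two counts, both referring to the first $t$ queries:

- $m_t(x,r)$ is the number of terms that have not been queried at any point $y$ with $|y-x|_\infty\le3r$;
- $q_t(r)$, defined on $\mathcal G$, is the number of queries with $|y-x^*|_\infty\le4r$.

They are related by

$$m_t(x,r)\ge N-q_t(r)\qquad\text{whenever }|x-x^*|_\infty\le r. \tag{10}$$

The next lemma shows that the solution cannot be located accurately while many terms have not been evaluated near it.

**Lemma 3.** *For $0\le t\le T$, $r\in\mathcal R$, $m>0$ and $0<\delta\le1/2$,*

$$\mathbb P\big(\mathcal G,\ |y_{t+1}-x^*|_\infty\le\delta,\ m_t(y_{t+1},r)\ge m\big)\lesssim\ell\,\frac{\delta^2}{r^2}\,\frac{RN}{m}.$$

**Proof.** Write $x=y_{t+1}$ and $m'=m_t(x,r)$. By Lemma 2, the event implies $|x|_\infty\le1$ and $\|\nabla f_N(x)\|\le3\delta$.

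Condition on $\mathcal F_t$, and suppose that $|x|_\infty\le1$ and $m'\ge m$. Let $\xi$ be a unit vector. For each of the $m'$ terms counted by $m_t(x,r)$, add to $\gamma_{i,r}$ the coefficients of $\xi^T(y-x)\chi_{x,r}(y)$. This change is invisible and, by (7), has squared norm $\lesssim m'/r^2$. It increases $\xi^T\nabla f_N(x)$ by $\sigma\kappa m'/N$.

By (9), the Gaussian vector $\nabla f_N(x)\in\mathbb R^2$ has conditional variance $\gtrsim r^2m/(\ell RN)$ in every direction. Its conditional density is therefore $\lesssim\ell RN/(r^2m)$. Integration over the disk of radius $3\delta$ gives the claim. □

We apply Lemma 3 along a sequence of scales. Let

$$\rho=\frac{c_1}{R\ell^2},$$

where $c_1\in(0,1/64]$ will be chosen sufficiently small, depending only on $k$. The constants hidden in $\lesssim$ do not depend on $c_1$. For $h\in[N^{-2/3},1/4]$, define

$$r_j(h)=(h\rho)^{j/2},\qquad T_j(h)=j(1-2h)N,\qquad 0\le j\le k.$$

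For large $R$, these scales lie in $[N^{-k},1]$. Let $\mathcal H_j(h)$ be the event that $\mathcal G$ holds and

$$q_t(r_j(h))\le hN+(t-T_j(h))^+\qquad\text{for all }t\le T. \tag{11}$$

**Lemma 4.** *If $c_1$ is sufficiently small and $r_0(h),\dots,r_k(h)\in\mathcal R$, then $\mathbb P(\mathcal G\setminus\mathcal H_j(h))\le j/(20k)$ for $0\le j\le k$.*

**Proof.** We omit the argument $h$. Clearly, $\mathcal H_0=\mathcal G$. Let $j<k$. On $\mathcal H_j$, every $t\le\min\{T,T_{j+1}\}$ satisfies

$$N-q_t(r_j)\ge m^{(t)}:=\min\{(1-h)N,\ hN+T_{j+1}-t\}. \tag{12}$$

Let $Z$ count the integers $0\le t<\min\{T,T_{j+1}\}$ with $|y_{t+1}-x^*|_\infty\le4r_{j+1}$. Since $4r_{j+1}\le r_j/2$, we can combine (10), (12) and Lemma 3 to obtain

$$\mathbb E(Z\mathbf 1_{\mathcal H_j})\lesssim\ell\,h\rho\,RN\sum_{0\le t<T_{j+1}}\frac1{m^{(t)}}\lesssim\ell^2h\rho RN=c_1hN.$$

The sum was bounded by a harmonic sum, using $hN\ge1$ and $T_{j+1}\le kN$.

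For small $c_1$, Markov's inequality gives $\mathbb P(\mathcal H_j,\ Z>hN)\le1/(20k)$. If $Z\le hN$, then (11) holds for $j+1$. The claim follows by induction. □

### 3.2. Novel Complexity Results

We first bound the error of Algorithm 1.

**Theorem 1.** *Let Assumption 1 hold, let $k\ge1$ and $|u|\le1/2$, and let $R$ be large. For suitable $M$ and $J$, Algorithm 1 makes at most $(k+u)N$ evaluations and satisfies*

$$\mathbb E\|\hat x-x^*\|^2\lesssim\Lambda^kR^{-k}\omega_k(u).$$

**Proof.** If $u\ge\bar u$, take $v=u$ and $M=N$. Otherwise, take $v=\max\{-u,\bar u\}$ and $M=N-\lceil5vN/4\rceil$. In both cases, let $J=\lfloor vN/(16k+8)\rfloor$. By (3), the cost is at most $(k+v)N$ in the first case and $(k-v)N$ in the second, so the budget is respected.

We have $R^{-1/2}\le v\le1/2$ and $h\le3v/2\le3/4$. Hence, the parameters are admissible for large $R$, and

$$\lambda\lesssim\frac1{vR},\qquad\lambda^2\lesssim\frac1R,\qquad\lambda h\lesssim\frac1R,\qquad6\lambda\Lambda\le1. \tag{13}$$

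Let $e_0$ be the mean squared error after Step 0, and $e_j$ that after Step 2 of round $j$. Let $a_j$ be the bound given by Lemma 1(ii) in round $j$. Since $\|\nabla\phi_i(x^*)\|\le2\kappa$, we can start with $a_0=4$, and $e_0\lesssim\lambda$. In round $j$, the lemma applies with $s=s_j$, where $s_1=4$ and, by Step 3, $s_j=e_{j-1}$ for $j\ge2$. With $\vartheta=\Lambda/R$, it yields

$$a_j\lesssim\lambda e_{j-1}+\vartheta a_{j-1}+\Lambda\lambda h^2s_j,\qquad e_j\lesssim\lambda a_j+\lambda h^2s_j. \tag{14}$$

We claim that

$$a_j\lesssim\vartheta^j,\qquad e_j\lesssim\lambda\vartheta^j+(h/R)^j,\qquad1\le j\le k.$$

For $j=1$, this follows from (13) and (14). For $j\ge2$, the induction hypothesis and (13) give

$$\lambda e_{j-1}\lesssim\lambda^2\vartheta^{j-1}+\lambda hR^{1-j}\lesssim\vartheta^j,\qquad \lambda h^2s_j\lesssim\frac{\lambda\vartheta^{j-1}}R+\Big(\frac hR\Big)^j .$$

Substitution in (14) proves the claim. In particular,

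$$e_k\lesssim\Lambda^kR^{-k}\Big(\frac1{vR}+h^k\Big).$$

In the first case, $h=0$ and $1/(vR)=\omega_k(u)$. In the second, $h\lesssim v$ and $1/(vR)\le v^k=\omega_k(u)$. □

We next show that no algorithm does substantially better. Just before an integer number of passes, too many terms have not been evaluated near the solution. Just after it, too few terms have been evaluated there twice, and a single evaluation does not separate the shared part of a term from its individual part.

**Theorem 2.** *Let $n\ge2$, $\kappa\ge2$, $k\ge1$ and $|u|\le1/2$, and let $R$ be large. There is $c>0$, depending only on $k$, such that*

$$\mathcal E((k+u)N)^2\ge c\,\ell^{-2k-2}R^{-k}\omega_k(u).$$

*The bound also holds if $f_N$ is required to be strongly convex.*

**Proof.** Let $T=\lfloor(k+u)N\rfloor$ and $\mathcal S=\mathcal G\cap\{\|\hat x-x^*\|\le\epsilon\}$. If an algorithm has accuracy $\epsilon$, then $\mathbb P(\mathcal S)\ge\mathbb P(\mathcal G)/2\ge9/20$. It therefore suffices to show that $\mathbb P(\mathcal S)\le1/5$ for an $\epsilon$ of the required size.

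*Case 1: $u\le-\bar u$.* Take $h=|u|/(2k)$, $\mathcal R=\{r_0(h),\dots,r_k(h)\}$ and $\epsilon=r_k(h)$. Then $T\le T_k(h)$. By (10) and (12), the event $\mathcal S\cap\mathcal H_{k-1}(h)$ implies $m_T(\hat x,r_{k-1}(h))\ge hN$. By Lemma 3, its probability is $\lesssim\ell\rho R\le c_1$. Lemma 4 now gives $\mathbb P(\mathcal S)\le1/5$ for small $c_1$. Finally, $\epsilon^2=(h\rho)^k$ has the required size.

*Case 2: $u\ge\bar u$.* Take $h=u/2$ and $h'=1/(8k+4)$. Let $\mathcal R$ consist of the scales $r_j(h)$ and $r_j(h')$ for $0\le j\le k$. Set

$$r=r_{k-1}(h),\qquad r'=r_k(h'),\qquad\epsilon^2=\frac{r'^2\rho}{u}=\frac{h'^k\rho^{k+1}}u .$$

This $\epsilon$ has the required size. From $1/R\le u^{k+1}$, we obtain

$$r'^2/r^2\le\rho u^{1-k}\le c_1u^2,\qquad\epsilon\le r'\le r/16. \tag{15}$$

Let $\mathcal S'=\mathcal S\cap\mathcal H_{k-1}(h)\cap\mathcal H_k(h')$. Lemma 4 gives $\mathbb P(\mathcal S\setminus\mathcal S')\le1/10$. On $\mathcal S'$, Inequality (11) yields

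$$q_T(r)\le N+(k+1)uN,\qquad q_T(r')\le3N/4. \tag{16}$$

Write $x=\hat x$ and $m=m_T(x,r)$. By Lemma 3 and (15),

$$\mathbb P(\mathcal S',\ m\ge uN)\lesssim\ell\,\frac{\epsilon^2}{r^2}\,\frac Ru\le c_1^2 . \tag{17}$$

Call $\{y:|y-x|_\infty\le3r\}$ the outer square and $\{y:|y-x|_\infty\le3r'\}$ the inner square. Let $d$ be the number of terms queried at least twice in the outer square. That square contains at least $N-m+d$ queries and, on $\mathcal S'$, at most $q_T(r)$. By (10) and (16), the event $\mathcal S'\cap\{m<uN\}$ is therefore contained in

$$\mathcal B=\big\{|x|_\infty\le1,\ d\le(k+2)uN,\ m_T(x,r')\ge N/4\big\}\in\mathcal F_T .$$

On $\mathcal B$, we construct an invisible change of the coefficients. Let

$$\beta(y)=(y^{(1)}-x^{(1)})\chi_{x,r'}(y).$$

Then $\partial_1\beta(x)=1$, $|\beta|\lesssim r'$ and $\|\nabla\beta\|\lesssim1$. By (6), $\partial_1\beta\le1$ everywhere. Add the coefficients of $\beta$ to the shared vector $\gamma_{0,r'}$, and treat each term $i$ as follows.

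(i) *The term was not queried in the inner square.* Make no further change. Its answers are unaffected, and $\partial_1\phi_i(x)$ increases by $\sigma$.

(ii) *The term was queried in the inner square, and at least twice in the outer square.* Add the coefficients of $-\beta/\kappa$ to $\gamma_{i,r'}$. Then $\phi_i$ is unchanged.

(iii) *The term was queried exactly once in the outer square, at a point $\bar y$ of the inner square.* Let $P(y)=\beta(\bar y)+\nabla\beta(\bar y)^T(y-\bar y)$, and add the coefficients of $-P\chi_{x,r}/\kappa$ to $\gamma_{i,r}$. Then $\phi_i$ changes by $\sigma(\beta-P\chi_{x,r})$. This function vanishes outside the outer square. Since $3r'<r$, it also vanishes at $\bar y$, together with its gradient. Hence, the answers are unaffected, and $\partial_1\phi_i(x)$ increases by $\sigma(1-\partial_1\beta(\bar y))\ge0$.

The resulting change $\zeta$ is invisible. At least $N/4$ terms are of type (i), so $\partial_1f_N(x)$ increases by at least $\sigma/4$. In (iii), we have $|P(x)|\lesssim r'$ and $\|\nabla P\|\lesssim1$. Thus, (7), (15) and $uR\ge1$ give

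$$\|\zeta\|^2\lesssim\frac1{r'^2}+\frac{d}{\kappa^2r'^2}+\frac N{\kappa^2r^2}\lesssim\frac{uR}{r'^2}.$$

By (9), the conditional variance of $\partial_1f_N(x)$ is $\gtrsim r'^2/(\ell uR)$ on $\mathcal B$. On $\mathcal S$, we have $|\partial_1f_N(x)|\le2\epsilon$. Therefore,

$$\mathbb P(\mathcal S\cap\mathcal B)\lesssim\frac{\epsilon\sqrt{\ell uR}}{r'}=\sqrt{\ell\rho R}\le\sqrt{c_1}.$$

Together with (17), this proves $\mathbb P(\mathcal S)\le1/5$ for small $c_1$.

*Case 3: $|u|<\bar u$.* The function $\mathcal E$ is nonincreasing and $\omega_k(u)=\omega_k(\bar u)$, so Case 2 with $u=\bar u$ gives the claim. □

Theorems 1 and 2 determine the number of passes, including its first correction term.

**Theorem 3.** *Let $n\ge2$, fix $\eta>0$, and let $N\to\infty$ with $2\le\kappa\le N^{1/2-\eta}$. For every fixed $p>0$ with $2p$ not an integer,*

$$\frac{Q(R^{-p})}N\to\lfloor2p\rfloor .$$

*Moreover, fix $k\ge1$ and put $p_k=\frac{k(k+2)}{2k+2}$. Then $\mathcal E(kN)=R^{-p_k+o(1)}$, and*

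$$\frac{Q(R^{-p})}N=\begin{cases}k-R^{\,1-2p/k+o(1)}, & k/2<p<p_k,\\[2pt] k+R^{\,2p-k-1+o(1)}, & p_k<p<(k+1)/2.\end{cases} \tag{18}$$

**Proof.** Here, $\ell=R^{o(1)}$. Theorem 1, Markov's inequality and Theorem 2 give

$$\mathcal E((k+u)N)^2=R^{-k+o(1)}\omega_k(u)$$

uniformly for $|u|\le1/2$. The choice $u=0$ gives the formula for $\mathcal E(kN)$.

Let $\theta>0$ be fixed and small. If $k/2<p<p_k$, the choices $u=-R^{1-2p/k\pm\theta}$ give $\mathcal E^2=R^{-2p\pm k\theta+o(1)}$. If $p_k<p<(k+1)/2$, the choices $u=R^{2p-k-1\pm\theta}$ give $\mathcal E^2=R^{-2p\mp\theta+o(1)}$. In each case, $Q(R^{-p})$ eventually lies between the two budgets. Since $\theta$ is arbitrary, (18) follows.

This proves the limit for $p>1/2$, with $p=p_k$ covered by monotonicity. For $p<1/2$, Step 0 with $M=N$ and $J=\lceil N/\ell\rceil$ suffices, by Lemma 1(i). □

The use of subsampled Hessians was proposed in [4] as a direction for further work. The same arguments determine how many passes it can save. Define $Q_2(\epsilon)$ like $Q(\epsilon)$, with two changes: each $\phi_i$ also has a $\kappa$-Lipschitz Hessian, and each query also returns that Hessian.

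**Theorem 4.** *Let $n\ge2$, and fix $\kappa\ge2$, $k\ge1$ and $p\in(2^{k-1}-\frac12,\,2^k-\frac12)$. Then $Q_2(N^{-p})/N\to k$ as $N\to\infty$.*

**Proof.** For the upper bound, take $M=N$ and $J=\lceil N/\ell\rceil$, and replace $\kappa$ by $2\kappa$ in $\alpha_t$ and $\lambda$. Run Step 0, followed by $k$ rounds of the following kind. Evaluate all terms at the current point $y$. Then run Phase($\emptyset$) $2^k$ times, with $g_i$ replaced, as in [16], by

$$g_i(x)=\nabla\phi_i(y)+\nabla^2\phi_i(y)(x-y).$$

The estimate $G$ remains unbiased. The map $\nabla\phi_i-g_i$ is $2\kappa$-Lipschitz and has norm at most $\frac\kappa2\|y-x^*\|^2$ at $x^*$. Hence, conditionally on $y$, the proof of Lemma 1(i) applies with $a=\|y-x^*\|^4$. The mean squared error at the end of the round is at most

$$\lambda^{2^{k+1}}\|y-x^*\|^2+4\lambda\|y-x^*\|^4 .$$

Apply Markov's inequality after Step 0 and after each round, with failure probability $1/(2k+2)$ each time. With probability at least $1/2$, the squared error after round $j$ is $\lesssim\lambda^{2^{j+1}-1}$ for all $j\le k$. Since $\lambda=N^{-1+o(1)}$, accuracy $N^{-p}$ is reached with $kN+o(N)$ queries.

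For the lower bound, replace the factor $r^2$ in (5) by $r^3$, and allow scales in $[N^{-2^k},1]$. The third derivatives of $F_r[\gamma]$ are now also bounded by a constant times $|\gamma|_\infty$. After reducing $c_0$, Lemma 2 therefore holds with $\kappa$-Lipschitz Hessians.

The right-hand side of (7) gains a factor $r^{-2}$. The changes used in Lemma 3 vanish near the relevant query points, so they remain invisible when Hessians are returned. Thus, Lemma 3 holds with $r^4$ in place of $r^2$.

Fix $h\in(0,1/4]$ and define $r_0=1$ and $r_{j+1}^2=h\rho\,r_j^4$. The proofs of Lemma 4 and of Case 1 of Theorem 2 apply to these scales without further change. They show that the budget $k(1-2h)N$ does not allow accuracy

$$r_k=(h\rho)^{2^{k-1}-1/2}=N^{-(2^{k-1}-1/2)+o(1)},$$

which eventually exceeds $N^{-p}$. Letting $h\to0$ completes the proof. □

## 4. Illustration

We specialize the results to a fixed $\kappa\ge2$ and $n\ge2$. Then $R$ is proportional to $N$, and $\|\nabla f_N(x)\|$ is comparable to $\|x-x^*\|$. The exponents above therefore also describe the gradient norm, which is the optimality measure used in [3,4].

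**Table 1.** The exponent $p$ of the optimal error $N^{-p+o(1)}$, for fixed $\delta\in(0,1/2]$. The last column assumes Lipschitz Hessians.

| $k$ | $k-\delta$ passes | $k$ passes | $k+\delta$ passes | $k+\delta$ passes with Hessians |
|---|---|---|---|---|
| 1 | $1/2$ | $3/4$ | $1$ | $3/2$ |
| 2 | $1$ | $4/3$ | $3/2$ | $7/2$ |
| 3 | $3/2$ | $15/8$ | $2$ | $15/2$ |

For instance, accuracy $N^{-0.6}$ costs $N-N^{0.8+o(1)}$ evaluations, so an optimal method never sees the full sample. The much higher accuracy $N^{-0.9}$ costs only $N+N^{0.8+o(1)}$ evaluations. Accuracy $N^{-1.01}$, however, costs $(2-o(1))N$.

For $\kappa=2$, the proof of Lemma 2 shows that every term in (8) is $1$-strongly convex on $\mathcal G$. These problems also satisfy Assumption 1 for every larger $\kappa$. Hence, for fixed $\kappa$, the table remains valid when all terms are strongly convex.

The lower bounds also apply to every larger class of smooth nonconvex finite sums. In particular, no sample size rule for SIRTR, with or without variance reduction, can guarantee gradient norm $N^{-p}$, where $2p$ is not an integer, in fewer than $\lfloor2p\rfloor-o(1)$ passes.

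## 5. Conclusions

For well-conditioned finite sums in dimension at least two, we have determined, up to logarithmic factors, the optimal error at every budget between half a pass and any fixed number of passes. In the regime of Theorem 3, this gives the asymptotically exact number of passes. An inexact restoration scheme attains the bound, and the infeasibility it leaves in the last pass has the optimal order.

The results have some limitations. Algorithm 1 uses $L$ and $\mu$, stores $N$ gradients, and has no trust-region acceptance test; we have not tested it numerically. The constants depend on $k$, and the logarithmic gap leaves the limit in Theorem 3 undecided when $2p$ is an integer. Dimension one and the subclass of convex terms with a growing condition number are not settled here. It also remains open whether a merit function such as that of SIRTR can attain (2) without knowledge of the problem constants.
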